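# Minimax Rates in Zero-Inefficiency Stochastic Frontier Models with Varying Mixing Proportion: From the Tenth Root to the Sixth

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the semiparametric zero-inefficiency stochastic frontier model of Tran and Tsionas (2016) can be estimated when inefficiency may be small relative to noise. We assume normal noise, half-normal inefficiency, bounded parameters, a twice differentiable probability of full efficiency $\pi(z)$ with scalar $z$, and bounded inputs that vary given $z$. The minimax rate for mean inefficiency and for the frontier intercept is $n^{-1/10}$. If the standard deviation of $\pi(z)$ is at least $\tau$, with $\tau$ below a fixed constant, the rate is the median of $n^{-1/10}$, $(n\tau^2)^{-1/4}$ and $n^{-1/6}$. One moment estimator attains these rates without knowing $\tau$. The tenth root arises because different proportions of efficient firms can give the same first four moments. We also give matching bounds for $\pi(z)$ itself. Finally, for inputs independent of $z$ and a fixed nonconstant $\pi(\cdot)$ with values in $(0,1)$, the asymptotic variance reported for the backfitting estimator exceeds the attainable order by a factor that diverges as the inefficiency scale shrinks.

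**Keywords:** Zero-inefficiency, Varying proportion, Minimax lower bound, Weak identification, Method of moments.

## 1. Introduction

The zero-inefficiency stochastic frontier (ZISF) model of Kumbhakar, Parmeter and Tsionas (2013, KPT hereafter) and Rho and Schmidt (2015, RS hereafter) lets a proportion of firms operate exactly on the frontier. Tran and Tsionas (2016, TT hereafter) make this proportion an unknown smooth function $\pi(z)$. Using the backfitting method of Huang and Yao (2012), they obtain $\sqrt n$-consistency for the finite dimensional parameters and the usual nonparametric rate for $\pi(z)$. These results hold at a fixed parameter value. All three papers observe that $\pi$ is unidentified when the inefficiency scale $\sigma_u$ is zero, and TT expect imprecise estimates nearby. We find the order of that imprecision.

The closest results concern other models. In the ordinary half-normal frontier, Lee (1993) obtains the rate $n^{-1/6}$ at $\sigma_u=0$; Rotnitzky et al. (2000) give a general theory. Hallin and Ley (2014) find sixth and eighth roots in skew-symmetric families, and Zhang (2026) finds the same two scales in fixed-effects panel frontiers. Ho and Nguyen (2019) study singularities of general skew-normal mixtures. For Gaussian mixtures, Hardt and Price (2015), Wu and Yang (2020) and Nguyen et al. (2026) derive sharp rates from moment matching. The last of these shows that the number of moments needed depends on the configuration of the components. Henry et al. (2014) use variation in mixing weights for identification. We borrow the moment matching method and the idea that varying weights are informative. We know of no earlier minimax result for the ZISF model.

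Under the assumptions of Section 4, we obtain the following.

First, the minimax rate for mean inefficiency is $n^{-1/10}$. Adding the parameter $\pi$ to the ordinary model suggests that one more moment is needed, which would give $n^{-1/8}$. In fact two more are needed, because the ratio formed from the third and fourth cumulants turns around at $\pi^*\approx0.155$. The lower bound uses constant proportions, so it also covers the parametric models of KPT and RS.

Second, variation in $\pi(z)$ improves the rate continuously to $n^{-1/6}$, and no further. We give the rate for each small inefficiency scale $s$. When $n^{-1/2}\ll s\ll n^{-1/22}$, no estimator of $\pi(z)$ attains the rate that is available when the other parameters are known.

Third, for independent $x$ and $z$ and a fixed nonconstant $\pi(\cdot)$ with values in $(0,1)$, TT's asymptotic variance for $\log\sigma_u$ grows at least like $\sigma_u^{-8}$ as $\sigma_u\to0$. For the function $\pi(\cdot)$ used in their simulations it grows at least like $\sigma_u^{-9}$. The attainable order is $\sigma_u^{-6}$.

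Section 2 presents the model and its moment structure, and Section 3 defines the estimator. Section 4 states the rates. Section 5 treats the hypothesis that all firms are inefficient, and Section 6 concludes. All proofs are in Appendix A.

## 2. The Model

We observe $n$ independent copies of $(y,x,z)$, where

$$y=\alpha+x'\beta+v-u,\qquad u=\sigma B|N|. \tag{1}$$

Given $(x,z)$, the variables $v\sim N(0,\sigma_v^2)$, $N\sim N(0,1)$ and $B\in\{0,1\}$ are independent, and $P(B=1\mid x,z)=p(z)=1-\pi(z)$. We write $\sigma$ for $\sigma_u$ and put

$$c=E|N|,\qquad a=c^2=0.6366197\ldots,\qquad \bar p=Ep(z),\qquad \bar\pi=1-\bar p .$$

Mean inefficiency is $\mu=Eu=c\sigma\bar p$. It is convenient to work with $r=x'\beta-y=-\alpha+u-v$, whose regression function is $g(z)=-\alpha+c\sigma p(z)$.

**Identification Issues:**

The first five moments of $|N|$ are $c,1,2c,3,8c$. The marginal law of $r$ therefore has mean $k_1=\mu-\alpha$, variance $\sigma_v^2+\sigma^2(\bar p-a\bar p^2)$, and higher cumulants

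$$k_3=c\sigma^3q_3(\bar p),\qquad k_4=\sigma^4q_4(\bar p),\qquad k_5=c\sigma^5q_5(\bar p). \tag{2}$$

Here $q_j(p)=pQ_j(p)$, with

$$\begin{aligned}
Q_3&=2-3p+2ap^2,\\
Q_4&=3-(3+8a)p+12ap^2-6a^2p^3,\\
Q_5&=8-35p+(30+40a)p^2-60ap^3+24a^2p^4 .
\end{aligned}$$

The mean and variance are used up by $\alpha$ and $\sigma_v$. Eliminating $\sigma$ from (2) leaves the ratios $R_j=q_j/q_3^{j/3}$, $j=4,5$. Their derivatives are

$$R_j'=\frac{pV_j}{3q_3^{1+j/3}},\qquad V_j=3Q_3q_j'-jQ_jq_3' .$$

On expansion the leading terms cancel, leaving

$$\begin{aligned}
V_4&=-6+(33-32a)p-18(1-a)p^2,\\
V_5&=-32+98p-(180-128a)p^2+90(1-a)p^3 .
\end{aligned}\tag{3}$$

**Proposition 1:** *The polynomials $Q_3$ and $Q_4$ are positive on $[0,1]$, and the following hold.*

*(i) $V_4$ has exactly one zero $p^*\approx0.8447$ in $[0,1]$. The ratio $R_4$ strictly decreases on $(0,p^*]$ and strictly increases on $[p^*,1]$. There is a unique $p^\circ<1$ with $R_4(p^\circ)=R_4(1)$, and $0.70<p^\circ<0.71$.*

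*(ii) $V_5(p^*)>0$, and $p\mapsto(R_4(p),R_5(p))$ is one-to-one on $(0,1]$.*

*(iii) The function $(1-2ap)/q_3(p)^{1/3}$ is strictly decreasing on $(0,1]$.*

Put $\pi^*=1-p^*\approx0.155$ and $\pi^\circ=1-p^\circ\approx0.296$. By (i), every constant proportion in $[0,\pi^\circ]$ other than $\pi^*$ has a twin on the other side of $\pi^*$ that reproduces its first four moments. By (ii), the fifth moment separates the twins.

Part (iii) describes what the covariate adds. We have

$$E\{(r-k_1)^2\mid z\}=\sigma_v^2+\mu^2+p(z)\,\sigma\xi,\qquad \xi=\sigma(1-2a\bar p). \tag{4}$$

When $p(z)$ varies, the slope of this second moment against $g(z)$ reveals $\xi$. Then $\xi$ and $k_3$ determine $(\sigma,\bar p)$, with no twins.

## 3. Estimation

Split the sample into two halves. Since only orders of magnitude matter, we also write $n$ for the size of each half. The constant $L$ is the bound in the assumptions of Section 4.

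**Step 1:** Sort the first half by $z$ and group it into disjoint pairs of neighbours. Regress the within-pair differences of $y$ on those of $x$, following Yatchew (1997). Project the coefficient onto $\{|\beta|\le L\}$ to obtain $\hat\beta$.

**Step 2:** Divide $[0,1]$ into $\lceil1/h\rceil$ equal cells. In each cell, fit a least squares line in $z$ to $x'\hat\beta-y$, again using the first half. Truncate the fit to $[-L,2L]$ and call it $\hat g_h$. In Steps 1 and 2, singular fits are set to zero.

**Step 3:** In the second half, compute the empirical cumulants $\hat k_j$ of $\hat r_i=x_i'\hat\beta-y_i$. Let $w_i$ be the values $\hat g_h(z_i)$ for $h=n^{-1/5}$, centred and scaled to have mean square one. Set $w_i=0$ if these values are all equal. Put

$$\hat D_j=n^{-1}\sum_iw_i(\hat r_i-\hat k_1)^j,\qquad j=1,2.$$

**Step 4:** Choose $(\hat\sigma,\hat p,\hat b)\in[0,L]\times[0,1]\times[-1,1]$ to minimize the maximum-norm distance between $\hat\Gamma=(\hat k_3,\hat k_4,\hat k_5,\hat D_1,\hat D_2)$ and

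$$\Gamma(\sigma,p,b)=\big(c\sigma^3q_3(p),\ \sigma^4q_4(p),\ c\sigma^5q_5(p),\ cb\sigma,\ b\sigma^2(1-2ap)\big).$$

Estimate $\bar\pi$ by $1-\hat p$, and set

$$\hat\mu=c\hat\sigma\hat p,\qquad \hat\alpha=\hat\mu-\hat k_1,\qquad \hat\pi_h(z)=1-\hat p-\frac{\hat g_h(z)-\hat k_1}{c\hat\sigma}.$$

The last estimate is truncated to $[0,1]$, and is set to one if $\hat\sigma=0$.

**Remark:** The procedure extends corrected least squares (Olson et al., 1980). The function $\hat g_h$ enters Step 3 only as an instrument, so no undersmoothing is needed.

## 4. Asymptotic Properties

Fix a constant $L\ge2$.

**Assumption 1:** The law of $(x,z)$ is fixed, $|x|\le L$, and $z$ has a density on $[0,1]$ with values in $[1/L,L]$.

**Assumption 2:** The smallest eigenvalue of $\mathrm{Var}(x\mid z)$ is at least $1/L$ almost surely.

**Assumption 3:** $|\alpha|\le L$, $|\beta|\le L$, $0\le\sigma\le L$ and $1/L\le\sigma_v\le L$. The function $\pi:[0,1]\to[0,1]$ is twice differentiable with $|\pi''|\le L$.

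Assumption 2 excludes the case where $z$ is one of the inputs. It is needed only for the upper bounds. Our lower bounds hold without it, even if $\beta$ is known.

Let $\mathcal P(\tau)$ be the set of parameters satisfying Assumption 3 for which $\pi(z)$ has standard deviation at least $\tau$. Thus $\mathcal P(0)$ is the whole model. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $L$, the dimension of $x$ and, where it appears, the interval $J$ below.

**Theorem 1:** *Under Assumptions 1–3 there is $\tau_0>0$ such that, uniformly in $n$ and $0\le\tau\le\tau_0$,*

$$\inf_{\tilde\mu}\sup_{\mathcal P(\tau)}E|\tilde\mu-\mu|\ \asymp\ \mathcal R_n(\tau):=
\begin{cases}
n^{-1/10}, & \tau\le n^{-3/10},\\
(n\tau^2)^{-1/4}, & n^{-3/10}\le\tau\le n^{-1/6},\\
n^{-1/6}, & \tau\ge n^{-1/6}.
\end{cases}$$

*The same holds for $\alpha$. The estimators $\hat\mu$ and $\hat\alpha$, which do not depend on $\tau$, attain this rate. For $\tau=0$ the lower bound holds over constant functions $\pi$.*

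The next result resolves this worst case by scale. Let $J\subset[0,1)$ be a closed interval of positive length, of one of two kinds. Put $m=5$ if $\pi^*$ is an interior point of $J$, and $m=4$ if $J\subset(\pi^\circ,1)$. Let $\mathcal P(\tau,s,J)$ be the part of $\mathcal P(\tau)$ where $s\le\sigma\le2s$ and $\bar\pi\in J$. Define

$$\rho=\min\left\{1,\ \frac1{\sqrt n}\left(\frac1{s^3}+\frac1{s^2\tau+s^m}\right)\right\}. \tag{5}$$

**Theorem 2:** *Under Assumptions 1–3 there are $s_0,\tau_0>0$ such that the following hold for the loss $\min\{1,|\cdot|\}$, uniformly in $n$, $0<s\le s_0$ and $0\le\tau\le\tau_0$.*

*(a) The minimax risk over $\mathcal P(\tau,s,J)$ for each of $\bar\pi$, $\sigma/s$, $\mu/s$ and $\alpha/s$ is of order $\rho$. The estimators of Section 3 attain it.*

*(b) For each $z_0\in[0,1]$, the minimax risk for $\pi(z_0)$ is of order $\min\{1,\rho+(ns^2)^{-2/5}\}$. It is attained by $\hat\pi_h(z_0)$ with $h=\min\{1,(ns^2)^{-1/5}\}$.*

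Thus the twins matter only while $\tau\lesssim s^3$, and variation beyond $\tau\asymp s$ brings no further gain in rate.

The term $(ns^2)^{-2/5}$ is the familiar regression rate (Stone, 1980), and it is attainable when $(\alpha,\beta,\sigma,\sigma_v)$ is known. TT's Theorem 2 shows that, at a fixed parameter value, estimating these parameters does not affect the estimate of $\pi(z)$ to first order. Part (b) shows that this property cannot be made uniform. The term $\rho$ dominates whenever $n^{-1/2}\ll s\ll n^{-1/22}$, however large $\tau\le\tau_0$ is.

We now compare with backfitting. Let $\theta$ collect the finite dimensional parameters, and let $\gamma=(\pi,\theta)$. Write $S_\gamma$ for the score and $I_{\gamma\gamma}(z)$ for its conditional information matrix, which TT assume to be invertible. Their Theorem 1 gives the asymptotic variance

$$A^{-1}\,\mathrm{Var}\{S_\theta-I_{\theta\pi}(z)d\}\,A^{-1},\qquad A=EI_{\theta\theta}(z), \tag{6}$$

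where $d$ is the $\pi$-coordinate of $I_{\gamma\gamma}^{-1}(z)S_\gamma$. Let $\Omega(\sigma)$ be the variance that (6) implies for $\log\sigma$.

**Theorem 3:** *Let Assumptions 1–3 hold, with $x$ independent of $z$ and $\sigma_v=1$. Fix a nonconstant $\pi(\cdot)$ with values in $(0,1)$. With constants that may depend on $\pi(\cdot)$, the following hold for all small $\sigma>0$.*

*(a) $\Omega(\sigma)\gtrsim\sigma^{-8}$.*

*(b) If $\pi(\cdot)$ takes the value $\pi^*$ and $\bar\pi\ne\pi^*$, then $\Omega(\sigma)\gtrsim\sigma^{-9}$.*

*(c) The estimator of Section 3 satisfies $E\min\{1,|\log(\hat\sigma/\sigma)|\}\lesssim(n\sigma^6)^{-1/2}$.*

The function $\pi(\cdot)$ in TT's simulations ranges over $[0.05,0.65]$ and has mean about $0.43$, so it satisfies (b). The loss comes from their first step, which estimates all of $\theta$ separately near each $z$ and so discards the variation in $\pi(z)$. Theorem 3 concerns formula (6), which TT derive for one pass of backfitting. We make no claim about the limit of further iterations.

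## 5. Hypothesis Testing

TT propose a test of the hypothesis $\pi(\cdot)\equiv0$ that all firms are inefficient. By Proposition 1, this hypothesis has a distant twin.

**Proposition 2:** *Under Assumption 1, for each small $s>0$ there are two models (1) with $\sigma\in[s,2s]$ and $\sigma_v^2=1+O(s^2)$, one with $\pi\equiv0$ and one with $\pi\equiv\pi^\circ$, such that the rejection probabilities of any test differ between them by at most $C\sqrt n\,s^5$.*

In one of these models no firm is efficient. In the other about 30% are, and mean inefficiency is about 36% lower. If $ns^{10}\to0$, no test has asymptotic power above its size against this alternative.

## 6. Concluding Remarks

We have obtained matching upper and lower bounds for the semiparametric ZISF model in terms of the sample size, the inefficiency scale and the variation in the probability of full efficiency. The bounds concern orders of magnitude. We have not computed optimal constants or studied finite sample performance.

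The twins depend on the half-normal specification. With exponential inefficiency and constant $\pi$, the $j$th cumulant of $u$ is $(j-1)!\,\sigma^j(1-\pi^j)$. The ratio $(1-\pi^4)^3/(1-\pi^3)^4$ is then strictly increasing on $[0,1)$, so there are no twins. The rates for other inefficiency distributions, and upper bounds when $z$ is itself an input, remain open.

## Appendix A: Proofs of the Theorems

### A.1 The moment map

**Proof of Proposition 1:** The discriminant of $Q_3$ is $9-16a<0$, so $Q_3>0$. Also $Q_4'=5-8a-2(3ap-2)^2<0$ and $Q_4(1)=2a(2-3a)>0$, so $Q_4>0$ on $[0,1]$.

(i) The quadratic $V_4$ is concave, with $V_4(0)=-6$ and $V_4(1)=9-14a>0$. It therefore changes sign exactly once in $[0,1]$, at

$$p^*=\frac{33-32a-\sqrt{(33-32a)^2-432(1-a)}}{36(1-a)} .$$

To three decimals, $R_4^3=q_4^3/q_3^4$ equals $0.276$, $0.265$ and $0.271$ at $p=0.70$, $0.71$ and $1$. This locates $p^\circ$.

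(ii) Consider the cubic

$$T=V_5-2V_4=-20+(32+64a)p-(144-92a)p^2+90(1-a)p^3 .$$

Since $a>7/11$, we have

$$T(2/3)=\tfrac{512}{9}a-36>0,\qquad T(1)=66a-42>0,\qquad T'(1)=14-22a<0 .$$

As $T'$ is a convex quadratic, $T$ first increases and then decreases on $(-\infty,1]$. Hence $T>0$ on $[2/3,1]$. In particular $V_5(p^*)=T(p^*)>0$.

The convex function $q_3'=2-6p+6ap^2$ is negative at $2/3$ and at $1$, so $q_3$ decreases on $[2/3,1]$. Put $K=2q_3(p^*)^{-1/3}$. On this interval $Kq_3^{1/3}\ge2$ where $V_4<0$, and $Kq_3^{1/3}\le2$ where $V_4>0$. Therefore

$$(R_5-KR_4)'=\frac{p\,(V_5-Kq_3^{1/3}V_4)}{3q_3^{8/3}}\ \ge\ \frac{p\,T}{3q_3^{8/3}}>0\qquad\text{on }[2/3,1].$$

By (i), two distinct points with equal $R_4$ both lie in $[p^\circ,1]\subset[2/3,1]$. They thus have different $R_5$.

(iii) The derivative is $V_0/(3q_3^{4/3})$, where

$$V_0=-6aq_3-(1-2ap)q_3'=-2+(6-8a)p<0\quad\text{on }[0,1].\qquad\square$$

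The next lemma is a quantitative version that is uniform as $p\to0$. Regard $k_3,k_4,k_5$ and $\xi$ as functions of $(\sigma,p)$ through (2) and (4). Let $\Delta$ denote the change from $(\sigma,p)$ to $(\tilde\sigma,\tilde p)$.

**Lemma 1:** *Fix $p_{\max}<p^\circ$. There are $\eta_0,C>0$ with the following property. Let $\sigma>0$, $p\in(0,1]$, $\tilde\sigma\ge0$, $\tilde p\in[0,1]$ and $\eta\le\eta_0$. Suppose that $|\Delta k_3|\le\eta p\sigma^3$ and that one of the following holds:*

*(a) $|\Delta k_j|\le\eta p\sigma^j$ for $j=4,5$;*

*(b) $|\Delta k_4|\le\eta p\sigma^4$ and $p\le p_{\max}$;*

*(c) $|\Delta\xi|\le\eta\sigma$.*

*Then $|\tilde\sigma/\sigma-1|+|\tilde p/p-1|\le C\eta$.*

**Proof:** By homogeneity take $\sigma=1$. Put $t=\tilde p/p$ and define the polynomials

$$G_j(p;\tilde\sigma,t)=t\tilde\sigma^jQ_j(tp)\quad(j=3,4,5),\qquad G_0(p;\tilde\sigma,t)=\tilde\sigma(1-2atp).$$

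Let $G$ be $(G_3,G_4,G_5)$, $(G_3,G_4)$ or $(G_3,G_0)$, according to the case. The hypothesis gives $|G(p;\tilde\sigma,t)-G(p;1,1)|\lesssim\eta$.

If the lemma fails, there is a sequence along which $\eta\to0$, $p\to p_\infty\in[0,1]$ and

$$\eta/(|\tilde\sigma-1|+|t-1|)\to0 .$$

We first show that $(\tilde\sigma,t)$ stays in a compact subset of $(0,\infty)^2$. Positivity of $Q_3$ gives $t\tilde\sigma^3\asymp1$. In cases (a) and (b), positivity of $Q_4$ gives $t\tilde\sigma^4\asymp1$, which suffices. In case (c), $\tilde\sigma\to\infty$ would force $t\to0$ and $G_0\to\infty$. Likewise $\tilde\sigma\to0$ would force $t\to\infty$ and $p\to0$, so that $G_0(p;\tilde\sigma,t)\to0$ while $G_0(p;1,1)\to1$. Both are impossible.

Every limit point of $(\tilde\sigma,t)$ solves $G(p_\infty;\tilde\sigma,t)=G(p_\infty;1,1)$. The only solution is $(1,1)$. This is immediate if $p_\infty=0$, and follows from Proposition 1 if $p_\infty>0$. So $(\tilde\sigma,t)\to(1,1)$.

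At $(1,1)$, the Jacobian determinant of $(G_3,G_j)$ with respect to $(\tilde\sigma,t)$ equals $V_j(p)$, for $j=0,4,5$. By Proposition 1, the Jacobian of $G$ has rank two at $p_\infty$ in each case. Continuity of the Jacobian now gives $\eta\gtrsim|\tilde\sigma-1|+|t-1|$ along the sequence, a contradiction. $\square$

### A.2 Lower bounds

For $\vartheta=(e,\nu,\omega,p)\in[-3,3]\times[0,3]^2\times[0,1]$, put

$$U_\vartheta=e+\sqrt\nu\,N_1+\omega B|N|,\qquad M_j(\vartheta)=EU_\vartheta^j .$$

Here $P(B=1)=p$, the variables $N,N_0,N_1$ are standard normal, and all four are independent. Let $f_\vartheta$ be the density of $N_0+sU_\vartheta$. This is the conditional density of $r$ when $\alpha=-se$, $\sigma_v^2=1+s^2\nu$ and $\sigma=s\omega$. The following lemma adapts the moment comparison argument of Wu and Yang (2020).

**Lemma 2:** *For all small $s$ and $1\le k\le5$,*

$$\int\frac{(f_{\tilde\vartheta}-f_\vartheta)^2}{f_\vartheta}\ \lesssim\ \sum_{j<k}s^{2j}\{M_j(\tilde\vartheta)-M_j(\vartheta)\}^2+s^{2k}|\tilde\vartheta-\vartheta|^2 .$$

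**Proof:** Translate both variables by $-EU_\vartheta$. This enlarges the range of $e$ by a bounded amount. It replaces the $j$th moment difference by a bounded combination of those of order at most $j$. We may thus assume $EU_\vartheta=0$.

Let $\phi$ be the standard normal density. Jensen's inequality gives

$$f_\vartheta(y)/\phi(y)=E\exp(syU_\vartheta-s^2U_\vartheta^2/2)\ge\exp(-s^2EU_\vartheta^2/2)\gtrsim1 .$$

Next, use $\int\phi(y-t)\phi(y-t')/\phi(y)\,dy=\exp(tt')$ and expand the exponential, which Gaussian tails permit for small $s$. This gives

$$\int\frac{(f_{\tilde\vartheta}-f_\vartheta)^2}{\phi}=\sum_{j\ge1}\frac{s^{2j}}{j!}\{M_j(\tilde\vartheta)-M_j(\vartheta)\}^2 .$$

The derivatives of $M_j$ in $e$, $\nu$ and $\omega$ are $jM_{j-1}$, $j(j-1)M_{j-2}/2$ and $jE(B|N|U_\vartheta^{j-1})$. Its derivative in $p$ is a difference of two $j$th moments. All are bounded by $(C\sqrt j)^j$. Since $j^j/j!\le3^j$, the terms with $j\ge k$ sum to $O(s^{2k}|\tilde\vartheta-\vartheta|^2)$ for small $s$. $\square$

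Write $\chi^2$ for the divergence between two laws of one observation $(y,x,z)$. It is the average over $z$ of the conditional divergence. The total variation distance between the corresponding samples is at most $\sqrt{n\chi^2}$. Suppose $\chi^2\le1/(4n)$ and a target differs by $\delta\le1$ between the two laws. Then Le Cam's two-point argument gives risk at least $\delta/4$ under one of them.

**Proof of the lower bounds in Theorem 2:** Put $\zeta(z)=2\tau(z-Ez)/\mathrm{sd}(z)$, so that $|\zeta|\lesssim\tau$. For $\omega\in[1,2]$ and given $\bar p$, define a model by $\beta=0$ and

$$\sigma=s\omega,\quad p(z)=\bar p+\frac{\zeta(z)}{\omega},\quad \alpha=\mu=cs\omega\bar p,\quad \sigma_v^2=1+s^2\{2-\omega^2(\bar p-a\bar p^2)\}. \tag{A.1}$$

If $1-\bar p$ is near a fixed interior point of $J$ and $s_0,\tau_0$ are small, this model lies in $\mathcal P(\tau,s,J)$. The conditional density of $r$ is $f_{\vartheta(z)}$, where

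$$EU_{\vartheta(z)}=c\zeta,\qquad \mathrm{Var}\,U_{\vartheta(z)}=2+\zeta\,\omega(1-2a\bar p)-a\zeta^2 . \tag{A.2}$$

We construct two pairs $(\omega_0,\bar p_0)$, $(\omega_1,\bar p_1)$ for each small $\delta>0$.

*Pair I.* Fix $\bar p_0$ interior to $1-J$ with $2a\bar p_0\ne1$. Put

$$\omega_0=3/2,\qquad \omega_1=\omega_0+2a\delta,\qquad \omega_1\bar p_1=\omega_0\bar p_0+\delta .$$

Then $\bar p_1-\bar p_0=\delta(1-2a\bar p_0)/\omega_1$, and $\omega(1-2a\bar p)$ is the same in both models. By (A.2), the first two moments agree at every $z$. Lemma 2 with $k=3$ gives $\chi^2\lesssim\delta^2s^6$.

*Pair II.* If $m=5$, let $p_c=p^*$. Apply the intermediate value theorem to $R_4(p+\delta)-R_4(p)$ on $[p^*-\delta,p^*]$. This gives $\bar p_0$ and $\bar p_1=\bar p_0+\delta$ with $R_4(\bar p_0)=R_4(\bar p_1)$.

If $m=4$, choose $p_c$ interior to $1-J$ at which neither $q_3$ nor $p^3/q_3$ is stationary. Put $\bar p_0=p_c$ and $\bar p_1=p_c+\delta$.

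In both cases set $\omega_i=\omega(\bar p_i)$, where $\omega(p)=\frac32\{q_3(p_c)/q_3(p)\}^{1/3}$. The functions $\omega(p)$ and $p\,\omega(p)$ have nonzero derivatives at $p_c$. For $m=5$ this follows from $q_3'(p^*)<0$.

At $\zeta=0$ the two models have equal moments up to order $m-1$. Each $M_j$ is a polynomial in $(\omega,\bar p,\zeta)$, so for general $\zeta$ these moments differ by $O(\delta|\zeta|)$. The first moments agree exactly, by (A.2). Lemma 2 with $k=m$ gives

$$\chi^2\lesssim\delta^2(s^4\tau^2+s^{2m}).$$

In each pair, $\bar p$, $\omega$ and $\omega\bar p$ all change by amounts of exact order $\delta$. So does $p(z_0)$, whose change is $\bar p_1-\bar p_0+O(\tau\delta)$, provided $\tau_0$ is small. Take $\delta$ to be a small multiple of $\min\{1,n^{-1/2}s^{-3}\}$ in Pair I, and of $\min\{1,n^{-1/2}(s^2\tau+s^m)^{-1}\}$ in Pair II. This gives the lower bound $\rho$ for all five targets.

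For the remaining term in (b), start from the first model of Pair I with $\tau=\tau_0$. In it, $p(z)$ has standard deviation $4\tau_0/3$. Add to $p(z)$ the function $\delta_0h^2K((z-z_0)/h)$, where $K$ is a smooth bump supported in $[-1,1]$ with $K(0)=1$, and $h=\min\{1,(ns^2)^{-1/5}\}$. For a small constant $\delta_0$, both models lie in $\mathcal P(\tau,s,J)$ for every $\tau\le\tau_0$. Lemma 2 with $k=1$ gives $\chi^2\lesssim\delta_0^2s^2h^5\le\delta_0^2/n$. The risk is therefore at least of order $h^2$. $\square$

**Proof of the lower bound in Theorem 1:** Apply the preceding bound with $J=[0,1/2]$ and $s=s_0\mathcal R_n(\tau)$, where we may assume $s_0\le1$. If $\tau\ge n^{-1/6}$, then $s^3\le n^{-1/2}$. Otherwise $s^2\tau+s^5\le2n^{-1/2}$. In both cases $\rho\ge1/2$, so the risks for $\mu$ and $\alpha$ are at least of order $s$. For $\tau=0$, the functions $\pi$ in Pairs I and II are constant. $\square$

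**Proof of Proposition 2:** In (A.1) take $\zeta=0$ and

$$(\omega,\bar p)=(\tfrac32,1),\qquad (\omega,\bar p)=\big(\tfrac32\{q_3(1)/q_3(p^\circ)\}^{1/3},\,p^\circ\big).$$

The second value of $\omega$ is about $1.36$. The first four moments agree, so Lemma 2 gives $\chi^2\lesssim s^{10}$. $\square$

### A.3 Upper bounds

**Lemma 3:** *Under Assumptions 1–3, $E|\hat\beta-\beta|^2\lesssim1/n$. For $n^{-1/5}\le h\le1$,*

$$\sup_zE\{\hat g_h(z)-g(z)\}^2\lesssim\sigma^2h^4+(nh)^{-1}.$$

**Proof:** Given all the $z_i$, the pairs in Step 1 are independent, and each difference $\Delta x$ has second moment matrix at least $2I/L$. By Chebyshev's inequality, $\sum\Delta x\,\Delta x'$ has smallest eigenvalue of order $n$ outside an event of probability $O(1/n)$.

Now $\Delta y=\Delta x'\beta-\Delta g-\Delta(r-g)$. The sum $\sum\Delta x\,\Delta g$ is bounded, because $\sum|\Delta g|\le\int|g'|\lesssim1$. The sum $\sum\Delta x\,\Delta(r-g)$ has mean zero and second moment $O(n)$. Since $\hat\beta$ is bounded, the first claim follows.

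In Step 2, rescale a given cell to $[0,1]$. Its $2\times2$ Gram matrix has expectation with eigenvalues of order $nh$, and entries of variance $O(nh)$. So its eigenvalues are of order $nh$ outside an event of probability $O(1/(nh))$.

Off that event, the untruncated fit at $z$ is a weighted sum of the responses. The weights $l_i$ depend only on the $z_i$, reproduce linear functions, and satisfy $\sum|l_i|\lesssim1$ and $\sum l_i^2\lesssim1/(nh)$. Curvature of $g$ contributes error $O(\sigma h^2)$, estimating $\beta$ contributes $O(|\hat\beta-\beta|)$, and the noise contributes variance $O(1/(nh))$. On the exceptional event, truncation bounds the error. $\square$

Define, using the second half of the sample,

$$b=n^{-1}\sum_iw_ip(z_i)\in[-1,1],\qquad \varepsilon=2\|\hat\Gamma-\Gamma(\sigma,\bar p,b)\|_\infty .$$

**Lemma 4:** *Under Assumptions 1–3, $E\varepsilon+E|\hat k_1-k_1|\lesssim n^{-1/2}$. If $\sigma>0$ and $\mathrm{sd}\,p(z)\ge t>0$, then*

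$$P(b<t/4)\lesssim\frac{n^{-4/5}}{\sigma^2t^2}. \tag{A.3}$$

**Proof:** The averages $n^{-1}\sum r_i^j$, $j\le5$, are within $O(n^{-1/2})$ of their means in $L^2$. The same is true of $n^{-1}\sum w_ir_i^j$, $j\le2$, conditionally on the first half and the $z_i$, since $\sum w_i^2\le n$.

We have $|\hat r_i^{\,j}-r_i^j|\lesssim|\hat\beta-\beta|(1+|r_i|)^{j-1}$, and $\hat\beta$ is independent of the second half. Replacing $r_i$ by $\hat r_i$ thus adds $O(n^{-1/2})$ in $L^2$. The vector $\hat\Gamma$ is a polynomial in these averages, which have bounded moments of every order. By the Cauchy–Schwarz inequality, it is within $O(n^{-1/2})$ in $L^1$ of the same polynomial in their means. By (2), (4) and $\sum w_i=0$, that value is $\Gamma(\sigma,\bar p,b)$.

For (A.3), let $F$ and $\hat F$ be the centred vectors of $g(z_i)$ and $\hat g_h(z_i)$, with the empirical inner product. Then

$$c\sigma b=\langle w,F\rangle\ge\|\hat F\|-\|\hat F-F\|\ge\|F\|-2\|\hat F-F\| .$$

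Here $\|F\|$ is $c\sigma$ times the empirical standard deviation of $p(z_i)$. Since $\mathrm{Var}\{(p-\bar p)^2\}\le\mathrm{Var}(p)$, Chebyshev's inequality shows that this standard deviation is below $t/2$ with probability $O(1/(nt^2))$. Lemma 3 gives $E\|\hat F-F\|^2\lesssim n^{-4/5}$. Markov's inequality applied to the event $\|\hat F-F\|>c\sigma t/8$ completes the proof. $\square$

By Step 4, $\|\Gamma(\hat\sigma,\hat p,\hat b)-\Gamma(\sigma,\bar p,b)\|_\infty\le\varepsilon$. The fifth coordinate of $\Gamma$ is the fourth multiplied by $\xi/c$, and $|\xi|\le L$ throughout the parameter set. With $\hat\xi=\hat\sigma(1-2a\hat p)$, it follows that $|b|\,\sigma\,|\hat\xi-\xi|\lesssim\varepsilon$.

For $\sigma\bar p>0$, put

$$\eta=\varepsilon\left[\frac1{\bar p\sigma^3}+\min\left\{\frac1{|b|\sigma^2},\frac1{\bar p\sigma^m}\right\}\right].$$

Lemma 1 now shows that, whenever $\eta$ is below a fixed constant,

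$$|\hat\sigma/\sigma-1|+|\hat p/\bar p-1|\lesssim\eta . \tag{A.4}$$

This holds with $m=5$ for all parameters, and with $m=4$ when $\bar\pi\in J\subset(\pi^\circ,1)$.

**Proof of the upper bounds in Theorem 2:** Here $\bar p\asymp1$ and $\sigma\asymp s$. By (A.4), the losses for $\bar\pi$, $\sigma/s$ and $\mu/s$ are $O(\min\{1,\eta\})$. It suffices to show that $E\min\{1,\eta\}\lesssim\rho$, and we may assume $\rho$ is small.

If $\tau\le s^{m-2}$, then $E\eta\lesssim n^{-1/2}s^{-m}\lesssim\rho$.

Otherwise put $t=\min\{\tau,s\}$. Then $t\ge s^3$ and $\rho\asymp n^{-1/2}/(s^2t)$, so we may assume $s^2t\ge n^{-1/2}$. This gives $t^{5/3}\ge n^{-1/2}$, that is, $t\ge n^{-3/10}$. On $\{b\ge t/4\}$ we have $\eta\lesssim\varepsilon/(s^2t)$. By (A.3),

$$P(b<t/4)\lesssim\frac{n^{-1/2}}{s^2t}\cdot\frac{n^{-3/10}}t\lesssim\rho .$$

This proves the claim. For $\alpha/s$ there is an additional error $|\hat k_1-k_1|/s$, whose mean is $O(n^{-1/2}/s)=O(\rho)$.

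For (b), note that $p(z)=\bar p+\{g(z)-k_1\}/(c\sigma)$. When $\eta$ is small, (A.4) gives

$$|\hat\pi_h(z_0)-\pi(z_0)|\lesssim\eta+s^{-1}\{|\hat g_h(z_0)-g(z_0)|+|\hat k_1-k_1|\}.$$

When $\eta$ is not small, the loss is at most one. If $ns^2\ge1$, Lemmas 3 and 4 bound the mean of the second term by $O((ns^2)^{-2/5})$. If $ns^2<1$, the claim is trivial. $\square$

**Proof of the upper bound in Theorem 1:** Now $\bar p$ and $\sigma$ may both be arbitrarily small. Put

$$H=\bar p^{1/3}\sigma,\qquad \Lambda=\varepsilon^{1/3}+\min\{(\varepsilon/|b|)^{1/2},\varepsilon^{1/5}\}.$$

We have $\mu\le H$ and $\hat\mu^3\lesssim\hat\sigma^3q_3(\hat p)\lesssim H^3+\varepsilon$. Hence

$$|\hat\mu-\mu|\lesssim H+\varepsilon^{1/3}\le\sigma+\varepsilon^{1/3}. \tag{A.5}$$

Let $C_0$ be a large constant, and suppose $H>C_0\Lambda$. With $m=5$,

$$\eta\le\frac{\varepsilon}{H^3}+\min\left\{\frac{\varepsilon}{|b|H^2},\frac{\varepsilon}{H^5}\right\}\le\frac{2\Lambda}{H}.$$

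Then (A.4) applies and gives $|\hat\mu-\mu|\lesssim\mu\eta\lesssim\Lambda$. If $H\le C_0\Lambda$, the same conclusion follows from (A.5). Thus $|\hat\mu-\mu|\lesssim\Lambda$ always. Lemma 4 and Jensen's inequality give risk $O(n^{-1/10})$.

Now let $\tau\ge n^{-3/10}$. Put $t=\min\{\tau,n^{-1/6}\}$, so that $\mathcal R:=\mathcal R_n(\tau)=(nt^2)^{-1/4}\ge n^{-1/6}$. If $\sigma\le\mathcal R$, then (A.5) suffices.

If $\sigma>\mathcal R$, the event $\{b\ge t/4\}$ contributes at most a multiple of $E\varepsilon^{1/3}+E(\varepsilon/t)^{1/2}\lesssim\mathcal R$. By (A.3) and (A.5), its complement contributes at most a multiple of

$$n^{-1/6}+\frac{n^{-4/5}}{\sigma t^2}\le n^{-1/6}+\mathcal R\,\frac{n^{-3/10}}{t}\le2\mathcal R .$$

Finally, $|\hat\alpha-\alpha|\le|\hat\mu-\mu|+|\hat k_1-k_1|$. $\square$

### A.4 The backfitting variance

**Proof of Theorem 3:** Part (c) follows from Theorem 2(a) with $s=\sigma$, $J=[0,\max\{\bar\pi,1/2\}]$ and a fixed $\tau>0$.

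Formula (6) is equivariant under reparametrization of $\theta$, and is unchanged when $\pi$ is replaced by $p$. Centre $x$. The score for $\beta$ is then conditionally uncorrelated with all other scores, given $z$, and may be dropped. Let $S_1,S_2,S_3,S_p$ be the scores for $-\alpha,\sigma_v^2,\log\sigma,p$. Write $\|\cdot\|_z$ for the conditional $L^2$ norm. All remainders below are uniform in $z$.

Put $\tilde v=-v$. Then $S_1=E(\tilde v\mid r,z)$ and $S_2=E\{(\tilde v^2-1)/2\mid r,z\}$. Conditional expectations are best predictors, and $r+\alpha=\tilde v+u$. Hence

$$\|S_1-\tilde v\|_z+\|S_2-(\tilde v^2-1)/2\|_z\lesssim\sigma .$$

Apply Lemma 2 with $s=\sigma$ at $\vartheta=(0,0,1,p(z))$, and let $\tilde\vartheta\to\vartheta$. By Fatou's lemma, the score in a direction of bounded length has squared norm at most a multiple of

$$\sum_{j<k}\sigma^{2j}\dot M_j^2+\sigma^{2k}, \tag{A.6}$$

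where $\dot M_j$ is the derivative of $M_j$ in that direction. At $\nu=0$ we use whichever sign of the direction points into the parameter box. The directions $\partial_p-c\,\partial_e$ and $\partial_\omega-cp\,\partial_e$ have $\dot M_1=0$. Therefore

$$\|S_p-c\sigma S_1\|_z+\|S_3-c\sigma p(z)S_1\|_z\lesssim\sigma^2 .$$

Let $\Xi$ be the $\log\sigma$-coordinate of $A^{-1}S_\theta$. It is the linear combination of $S_1,S_2,S_3$ with $E\Xi S_1=E\Xi S_2=0$ and $E\Xi S_3=1$. The functions

$$S_1,\qquad S_2,\qquad S_3/(c\sigma)-\bar pS_1$$

are within $O(\sigma)$ of the orthogonal functions $\tilde v$, $(\tilde v^2-1)/2$ and $\{p(z)-\bar p\}\tilde v$. Put $\varphi(z)=\{p(z)-\bar p\}/\mathrm{Var}\,p(z)$. Inverting the Gram matrix gives $\|c\sigma\Xi-\varphi(z)\tilde v\|_z\lesssim\sigma$. Consequently

$$\|\Xi\|_z\lesssim\sigma^{-1},\qquad E(\Xi S_p\mid z)=\varphi(z)+O(\sigma).$$

By (6), $\Omega=E\psi^2$, where $\psi=\Xi-E(\Xi S_p\mid z)\,d$.

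For each $z$, consider the direction with $\dot p=1$ and $\dot\omega=-q_3'(p)/\{3q_3(p)\}$ at $p=p(z)$. Choose $\dot e$ and $\dot\nu$ to keep the mean and variance stationary. This direction has bounded length, because $p(z)$ is bounded away from zero. It also keeps the third cumulant stationary, and

$$\dot M_4=4\dot\omega q_4+q_4'=\frac{V_4(p)}{3Q_3(p)}=O(|p-p^*|).$$

By (A.6), its score $W_z$ satisfies

$$\|W_z\|_z^2\lesssim\sigma^8\{(p(z)-p^*)^2+\sigma^2\}.$$

The definition of $d$ gives $E(dW_z\mid z)=\dot p=1$, while $|E(\Xi W_z\mid z)|\lesssim\sigma^3$. Thus $E(\psi W_z\mid z)=-\varphi(z)+O(\sigma)$. By the Cauchy–Schwarz inequality,

$$\Omega\ \gtrsim\ \sigma^{-8}\,E\left[\frac{\{\varphi(z)+O(\sigma)\}^2}{(p(z)-p^*)^2+\sigma^2}\right].$$

Since $\varphi$ is not identically zero, this proves (a).

For (b), let $p(z^*)=p^*$, so that $\varphi(z^*)\ne0$. The event $|z-z^*|\le\sigma$ has probability of order $\sigma$. On it the integrand is at least of order $\sigma^{-2}$, because $p$ is Lipschitz. Hence $\Omega\gtrsim\sigma^{-9}$. $\square$
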